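\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coll}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tG}{\widetilde G}
\newcommand{\tF}{\widetilde F}
\newcommand{\tH}{\widetilde H}
\newcommand{\tr}{\widetilde\rho}
\newcommand{\tw}{\widetilde w}
\newcommand{\ou}{\overline\omega}
\newcommand{\ol}{\underline\omega}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Sharp Follow-up Threshold for Subgroup Intercepts in Censored AFT Models with Symmetric Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

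\begin{abstract}
Subgroup analysis of censored data seeks the number of latent subgroups and their effects without a parametric error law. We study when the data contain this information. In our accelerated failure time (AFT) model the subgroups differ in intercept, membership is independent of the covariates, and the error law is unknown but symmetric. For complete data we prove identifiability for every number $K\ge3$ of subgroups, provided that the intercepts avoid finitely many hyperplanes. Earlier results under symmetry alone covered $K\le3$. For censored data we find an explicit follow-up threshold. It is the smallest intercept for sub-Gaussian errors, and Lagrange's mean motion of the characteristic function of the intercepts for heavy-tailed errors. Take $K\ge3$, almost any intercepts, and an error whose characteristic function decays exponentially. Above the threshold, the model is identified among those that have at most $K$ subgroups and also pass their thresholds. Below it, for a class of errors including the $t$ and logistic laws, every nearby set of intercepts and proportions fits the data exactly. A suitably weighted minimum distance estimator, taken over a compact set of models that pass their thresholds, recovers $K$ and is root-$n$ consistent for heavy-tailed and for sub-Gaussian errors. For exponential tails such as the logistic, we find the follow-up needed for each rate $n^{-\gamma}$, $0<\gamma\le1/2$.
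\end{abstract}

\section{Introduction}

Patients or borrowers with the same recorded covariates often belong to different, unrecorded risk groups. An analyst wants to know how many groups there are, how large they are and how far apart they lie. Two features of failure time data make this hard. The error distribution is unknown and may have heavy tails, and the study ends before all subjects have failed.

Two lines of work address the problem. The first uses fusion penalties. Ma and Huang (2017) give each subject its own intercept and merge the intercepts with a concave penalty. Yan, Yin and Zhao (2021) carry this over to censored AFT models with sub-Gaussian errors. Xu, Li and Zheng (2026), whose paper is our starting point, use inverse probability weighting and the Huber loss to allow heavy tails, and assume that follow-up ends at a fixed time. The main guarantee in these papers is that an estimator which knows the memberships is one of the local minimizers of the criterion. That leaves open whether unlabelled data determine the subgroups at all.

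For intercepts, the error must be restricted, since otherwise it can absorb them. Xu et al.\ require the Huber score to have mean zero. At robustification level $\tau$ this mean is $\int_0^\tau\{\PP(\varepsilon>y)-\PP(\varepsilon<-y)\}\,dy$. Their requirement therefore holds for every $\tau$ exactly when the error is symmetric.

This leads to the second line of work, on location mixtures of an unknown symmetric law. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) prove identifiability for two components of unequal weight. The latter also treat three components and leave larger numbers open. Butucea and Vandekerkhove (2014) give a root-$n$ estimator for two components. Balabdaoui and Butucea (2014) allow any number, but require a P\'olya frequency density. All these results concern complete data. Under censoring, Powell (1986) exploits symmetry in a homogeneous population, and Bordes and Chauveau (2016) propose stochastic EM algorithms for mixtures. We know of no identification result under symmetry alone for four or more subgroups, or for two or more with finite follow-up.

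We make four contributions. First, we prove complete-data identifiability for every $K\ge3$, outside finitely many hyperplanes of intercepts (Theorem~\ref{t1}). Second, when the true error law is sufficiently smooth, any model that passes its follow-up threshold and fits the observed part of the survival curve must fit the whole curve (Theorem~\ref{t2}). Third, for errors such as the $t$ and logistic laws and almost all intercepts, no intercept or proportion is identified below the threshold, even locally (Theorem~\ref{t3}). Heavier tails raise the threshold, so dropping the sub-Gaussian assumption can require a longer study whatever loss function is used. Fourth, under the same kinds of conditions, we find the follow-up needed for estimation at each rate $n^{-\gamma}$ (Theorem~\ref{t4}).

Several of our tools are classical. Rosenblatt and Seymour (1982) use unique factorization in a group ring to study homometric sets, and Gao (2001) uses Newton polytopes to rule out factorizations. The formula for the mean motion is due to Bohl (1909) and Weyl (1938), and its relation to zeros is developed by Jessen and Tornehave (1945). Mean motion also governs the invertibility of Wiener--Hopf operators with almost periodic symbols (Coburn and Douglas, 1969). Our product estimate is of the kind in Levinson (1940).

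Section~\ref{s2} introduces the model and the method, and Section~\ref{s3} lists the steps of the estimator. Section~\ref{s4} states the theory, Section~\ref{s5} gives examples, and Section~\ref{s6} discusses limitations. The proofs are in the Supplementary Material.

{\bf Notations.} For a measure or function $Q$ on $\R$, let $\varphi_Q(t)=\int e^{ity}Q(dy)$, with $t$ complex where this converges. Let $Q^-$ be the reflection of $Q$ about zero, and let $*$ denote convolution. A distribution and its distribution function share one symbol. The letter $M$ denotes a constant that may change from line to line.

\section{Model and Method}\label{s2}

\subsection{Heterogeneous AFT models}

We consider independent subjects with
\begin{equation}\label{model}
\log T_i=\alpha_i+x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\alpha_i$, $x_i$ and $\varepsilon_i$ are independent. This is the model of Xu et al.\ with $z_i=1$ and random memberships. The error law $F$ is symmetric about zero. The intercept has law
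\[
G=\sum_{k=1}^Kw_k\delta_{\rho_k},\qquad \rho_1<\dots<\rho_K,\quad w_k>0 .
\]
For two such laws with $K$ atoms, put $\|\tG-G\|=\max_k(|\tw_k-w_k|+|\tr_k-\rho_k|)$. A neighborhood of $G$ always consists of laws with $K$ atoms.

We observe $x_i$, $T_i^*=\min(T_i,C_i)$ and $\Delta_i=I(T_i\le C_i)$, and the study ends at time $\nu$. The residual $\alpha+\varepsilon$ has law $H=G*F$, and it can be seen only up to the \emph{horizon}
\[
c=\log\nu-\operatorname{ess\,inf}x^\top\beta .
\]
Call $(\tG,\tF)$ \emph{compatible} with the data if $\tG$ is a finitely supported law, $\tF$ is a symmetric law, and
\[
\tG*\tF=G*F\quad\text{on }(-\infty,c).
\]
No smoothness or moment condition is placed on $\tF$.

\subsection{Our Method}

We estimate $H$ inside the follow-up window and project the estimate onto the model. Put $e_i(b)=\log T_i^*-x_i^\top b$. On the first half of the sample, let $\widehat\beta$ minimize the Gehan loss $\sum_{i\ne j}\Delta_i\{e_j(b)-e_i(b)\}_+$ (Fygenson and Ritov, 1994). Fix a working horizon $c_0<c$. Let $\mathcal I$ be the set of subjects in the second half with $x_i^\top\widehat\beta\le\log\nu-c_0$. With $\widehat S$ the Kaplan--Meier estimator of $S(t)=\PP(C>t)$, define
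\begin{equation}\label{Hhat}
\widehat H(y)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\frac{\Delta_i}{\widehat S(T_i^*-)}\,I\{e_i(\widehat\beta)\le y\},\qquad y\le c_0 .
\end{equation}
For a weight $\sigma\ge0$, we measure fit by
\[
D(H_1,H_2)=\sup_{y\le c_0}e^{-\sigma y}|H_1(y)-H_2(y)| .
\]
The choice $\sigma=0$ is the one for heavy tails. A positive $\sigma$ gives more weight to early failures, which is useful when the tails are light.

\section{Algorithm}\label{s3}

Let $\mathcal G$ be a weakly compact set of laws on a bounded interval, each with at most $K_{\max}$ atoms.

\medskip
\noindent Step 1. Compute $\widehat\beta$, $\widehat S$ and $\widehat H$.

\noindent Step 2. For $k\le K_{\max}$, let $D_k$ be the infimum of $D(\widehat H,\tG*\tF)$ over all $\tG\in\mathcal G$ with at most $k$ atoms and all symmetric $\tF$.

\noindent Step 3. Let $\widehat K$ be the smallest $k$ with $D_k\le1/\log n$, or $K_{\max}$ if there is none.

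\noindent Step 4. Return a pair $(\widehat G,\widehat F)$ that attains $D_{\widehat K}$ to within $1/n$.
\medskip

For fixed $\tG$, Step 2 is convex in $\tF$. The search over $\tG$ is finite-dimensional but not convex.

\section{Theoretical results}\label{s4}

We first define the threshold. The \emph{tail exponent} of the error is
\[
a=\sup\{s\ge0:\E e^{s|\varepsilon|}<\infty\}\in[0,\infty].
\]
Heavy tails mean $a=0$, the standard logistic law has $a=1$, and sub-Gaussian laws have $a=\infty$.

Call $G$ \emph{nonresonant} if $\rho_2-\rho_1,\dots,\rho_K-\rho_1$ are linearly independent over $\mathbb Q$. This holds for almost every $\rho=(\rho_1,\dots,\rho_K)$, and always when $K\le2$. Let $\mathbb T_G$ be the closure of $\{(u\rho_k+v)_{k\le K}:u,v\in\R\}$ in $(\R/2\pi\mathbb Z)^K$, with Haar probability measure $d\theta$. It is the whole torus when $G$ is nonresonant. Define
\[
J(s)=\int_{\mathbb T_G}\log\Big|\sum_kw_ke^{-s\rho_k}e^{i\theta_k}\Big|\,d\theta,\qquad
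\ou_s(G)=-J'(s-),\qquad \ol_s(G)=-J'(s+),
\]
and put $\ou_\infty(G)=\ol_\infty(G)=\rho_1$. The following facts are classical.

\begin{prop}\label{p1}
The function $J$ is finite and convex. We have $\rho_1\le\ol_s(G)\le\ou_s(G)\le\rho_K$, and both thresholds equal $\rho_1$ for large $s$. If $G$ is nonresonant and $K\ge3$, both equal
\begin{equation}\label{weyl}
\omega_s(G)=\sum_{k=1}^K\rho_k\,\PP\Big(\Big|\sum_{j\ne k}w_je^{-s\rho_j}e^{i\theta_j}\Big|<w_ke^{-s\rho_k}\Big),
\end{equation}
where the $\theta_j$ are independent uniform angles. The $K$ probabilities sum to one.
\end{prop}

At $s=0$, \eqref{weyl} is Weyl's formula for the mean motion $\lim_{u\to\infty}u^{-1}\arg\varphi_G(u)$. By convexity, $\ou_s$ and $\ol_s$ are nonincreasing in $s$, the first is left-continuous, and the second is right-continuous.

\begin{condition}\label{c1}
The vector $x$ has fixed dimension, is bounded, and has a nonsingular covariance matrix. The time $C$ is independent of $(\alpha,x,\varepsilon)$, with $\PP(C=\nu)>0$ and $\PP(C>\nu)=0$.
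\end{condition}

\begin{condition}\label{c2}
For some $\delta_0>0$, $|\varphi_F(t)|\le Me^{-\delta_0|t|}$ for all real $t$.
\end{condition}

\begin{condition}\label{c3}
The law $F$ has a positive, infinitely differentiable density $f$. There are $y_0$ and a locally finite signed measure $\mu$ on $[0,\infty)$ such that $f(y)=\int e^{uy}\mu(du)$ and $\int e^{uy}|\mu|(du)\le Mf(y)$ for $y\le-y_0$.
\end{condition}

Condition~\ref{c1} contains the follow-up assumption of Xu et al. Condition~\ref{c2} is used for the positive results. It holds for the normal, logistic and $t$ laws, including the Cauchy law, and for their convolutions with any symmetric law. Condition~\ref{c3} is used only for the negative results. It holds for the logistic density, which equals $\sum_{j\ge1}(-1)^{j-1}je^{jy}$ for $y<0$. It also holds for every $t$ density, as one sees by expanding in powers $|y|^{-r}=\int_0^\infty e^{uy}u^{r-1}du/\Gamma(r)$.

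Under Condition~\ref{c1}, the law of the data determines $H(y-x^\top\beta)$ for $y\le\log\nu$ and almost every $x$, and depends on $(\beta,G,F)$ only through this function. Either of Conditions~\ref{c2} and~\ref{c3} makes $H$ continuous and strictly increasing. Comparing left tails at different values of $x$ then identifies $\beta$. What remains is to describe the compatible pairs. We begin with complete data.

\begin{theo}\label{t1}
Let $K\ge3$ and let $G$ be nonresonant. If $F$ and $\tF$ are symmetric, $\tG$ has at most $K$ atoms, and $\tG*\tF=G*F$ on $\R$, then $(\tG,\tF)=(G,F)$. The same conclusion holds, whatever the weights, for all $\rho$ outside a finite union of hyperplanes that depends only on $K$.
\end{theo}

Thus $K$ is identified as the smallest number of subgroups that fits. Minimality is needed, because a symmetric discrete convolution factor of $F$ could be moved into $G$. The conclusion is immediate for $K=1$, and holds for $K=2$ when $w_1\ne1/2$ (Hunter et al., 2007).

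\begin{theo}\label{t2}
Let $(\tG,\tF)$ be compatible, with $c>\ou_a(\tG)$. If $\tG=G$, or if Condition~\ref{c2} holds, then $\tG*\tF=G*F$ on all of $\R$.
\end{theo}

\begin{theo}\label{t3}
Assume Condition~\ref{c3} and $c<\ol_a(G)$.

(a) There is a compatible pair $(G,\tF)$ with $\tF\ne F$.

(b) If $G$ is nonresonant, every $\tG$ in a neighborhood of $G$ belongs to a compatible pair $(\tG,\tF)$, where $\tF$ has a density satisfying $|\widetilde f-f|\le M\|\tG-G\|f$.
\end{theo}

\begin{coll}\label{cor}
Let $K\ge3$, let $G$ be nonresonant, and assume Condition~\ref{c2}. If $c>\omega_a(G)$, then $(G,F)$ is the only compatible pair with at most $K$ atoms and $\ou_a(\tG)<c$. It is also the only compatible pair with $\tG$ near $G$. If $c<\omega_a(G)$ and Condition~\ref{c3} holds, every $\tG$ near $G$ belongs to a compatible pair.
\end{coll}

\begin{remark}\label{r1}
Suppose that $H(c-)\le1/2$. Reflect the observed part of $H$ about any point $\tr>c$, and put the remaining mass at $\tr$. This gives a compatible model with one subgroup. The construction applies whenever $c\le\rho_1$, so the threshold $\rho_1$ for sub-Gaussian errors cannot be lowered. It also applies when $w_1=0.6$, $F$ is a $t$ law and $c$ is slightly above $\rho_1$. Hence the follow-up restriction on $\tG$ in Theorem~\ref{t2} cannot be dropped. The restriction is automatic if all weights of $\tG$ are at least $w$ and $H(c-)>1-w/2$, because every atom of a compatible $\tG$ is then below $c$.
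\end{remark}

\begin{remark}
When $G$ is unknown, some condition on $F$ is needed at every finite horizon. Take any $G$ and $\tG$, and a law $Q$ supported far to the right. The symmetric laws $F=(\tG^-*Q+\tG*Q^-)/2$ and $\tF=(G^-*Q+G*Q^-)/2$ satisfy $G*F=\tG*\tF$ on $(-\infty,c)$.
\end{remark}

The same threshold function, evaluated at $(1-\gamma)a$, governs estimation at rate $n^{-\gamma}$.

\begin{theo}\label{t4}
Assume Condition~\ref{c1}. Let $G$ be nonresonant, with $w_1\ne1/2$ if $K=2$, and let $0<\gamma\le1/2$.

(a) Assume Condition~\ref{c2} and $c>\ou_{(1-\gamma)a}(G)$. Choose $c_0$ and $\sigma$ with $\ou_\sigma(G)<c_0<c$, where $\sigma=0$ or $0<\sigma<(1-\gamma)a$; such a choice exists. Suppose that $G\in\mathcal G$ and that $\ou_a(\tG)<c_0$ for all $\tG\in\mathcal G$. Then $\PP(\widehat K=K)\to1$ and
\[
\|\widehat\beta-\beta\|=O_P(n^{-1/2}),\qquad\|\widehat G-G\|=O_P(n^{-\gamma}),\qquad\sup_{y\in\R}|\widehat F(y)-F(y)|=o_P(1).
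\]

(b) Assume Condition~\ref{c3} and $c<\ol_{(1-\gamma)a}(G)$. Let $G_n$ be any sequence with $\|G_n-G\|\le n^{-\gamma}\log n$. There are symmetric densities $f_n$ with $f/4\le f_n\le4f$ such that the total variation distance between the laws of the whole sample under $(G_n,f_n)$ and $(G,f)$ tends to zero. Hence no estimator attains the rate $n^{-\gamma}$ uniformly over these models.
\end{theo}

For $a=0$ and $a=\infty$ the threshold does not depend on $\gamma$, so root-$n$ estimation becomes possible as soon as $c$ exceeds the identification threshold. Part (a) also estimates the survival curves consistently beyond the end of the study. The set $\mathcal G$ may contain a neighborhood of $G$, together with all laws that have at most $K_{\max}$ atoms in a compact interval below $c_0$.

\section{Examples}\label{s5}

\subsection{Example 1 (Heavy tails)}

Let the errors be $t_{(3)}$, as in the simulations of Xu et al., and let $G$ be nonresonant with $K\ge3$. By \eqref{weyl}, the threshold is the average intercept if the subgroups are equally large. It is $\rho_k$ if subgroup $k$ holds more than half of the population. For $K=3$ with no majority, it is $(A_1\rho_1+A_2\rho_2+A_3\rho_3)/\pi$, where $A_k$ is the angle opposite $w_k$ in the triangle with sides $w_1,w_2,w_3$. For proportions $3:4:5$ this is about $0.205\rho_1+0.295\rho_2+0.5\rho_3$. With normal errors the threshold is $\rho_1$ in all these cases.

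\subsection{Example 2 (Log-logistic failure times)}

Let the errors be standard logistic, with $K=2$, $w_2>w_1$ and $\rho_1<c<\rho_2$. Jensen's formula gives $J(s)=\max_k(\log w_k-s\rho_k)$. The threshold therefore drops from $\rho_2$ to $\rho_1$ at $s_0=\log(w_2/w_1)/(\rho_2-\rho_1)$. If $s_0<1/2$, root-$n$ estimation is possible. If $1/2<s_0<1$, the rate $n^{-\gamma}$ is attainable for $\gamma<1-s_0$ and unattainable for $\gamma>1-s_0$, in the sense of Theorem~\ref{t4}. If $s_0>1$, the subgroups are not identified.

\section{Discussions}\label{s6}

For subgroup intercepts and symmetric errors, the follow-up required depends on the sizes of the subgroups and on the error tail through the single function $\omega_s(G)$. Our results do not cover a horizon exactly equal to the threshold, heterogeneous slopes, or memberships that depend on the covariates. We obtain rates but no limiting distribution, and we make no claim about computing time. The choice of $c_0$, $\sigma$ and $\mathcal G$ requires prior knowledge. A data-driven choice, and a test of whether follow-up is sufficient, would be useful in applications.

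\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Balabdaoui, F. and Butucea, C. (2014). On location mixtures with P\'olya frequency components. \emph{Statist. Probab. Lett.} 95, 144--149.

Bitouz\'e, D., Laurent, B. and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35, 735--763.

Bohl, P. (1909). \"Uber ein in der Theorie der s\"akularen St\"orungen vorkommendes Problem. \emph{J. Reine Angew. Math.} 135, 189--283.

Bordes, L. and Chauveau, D. (2016). Stochastic EM algorithms for parametric and semiparametric mixture models for right-censored lifetime data. \emph{Comput. Statist.} 31, 1513--1538.

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. \emph{Ann. Statist.} 34, 1204--1232.

Butucea, C. and Vandekerkhove, P. (2014). Semiparametric mixtures of symmetric distributions. \emph{Scand. J. Statist.} 41, 227--239.

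Coburn, L. A. and Douglas, R. G. (1969). Translation operators on the half-line. \emph{Proc. Natl. Acad. Sci. USA} 62, 1010--1013.

Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. \emph{Ann. Statist.} 22, 732--746.

Gao, S. (2001). Absolute irreducibility of polynomials via Newton polytopes. \emph{J. Algebra} 237, 501--520.

Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. \emph{Ann. Statist.} 35, 224--251.

Jessen, B. and Tornehave, H. (1945). Mean motions and zeros of almost periodic functions. \emph{Acta Math.} 77, 137--279.

Levinson, N. (1940). \emph{Gap and Density Theorems}. American Mathematical Society.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} 112, 410--423.

Powell, J. L. (1986). Symmetrically trimmed least squares estimation for Tobit models. \emph{Econometrica} 54, 1435--1460.

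Rosenblatt, J. and Seymour, P. D. (1982). The structure of homometric sets. \emph{SIAM J. Algebraic Discrete Methods} 3, 343--350.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Weyl, H. (1938). Mean motion. \emph{Amer. J. Math.} 60, 889--896.

Xu, Z., Li, D. and Zheng, Z. (2026). Robust subgroup analysis for heterogeneous censored data. \emph{Stat}, doi:10.1002/sta4.70158; arXiv:2607.11389.

Yan, X., Yin, G. and Zhao, X. (2021). Subgroup analysis in censored linear regression. \emph{Statist. Sinica} 31, 1027--1054.

\endgroup

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Appendix A treats complete data. Appendix B relates the threshold to the density of the complex zeros of $\varphi_G$. When these zeros are sparse enough, a filter recovers a smoothed error law from the observed window (Appendix C). When they are denser, they generate perturbations that cannot be seen in the window (Appendix D). Appendix E derives the rates.

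\section{Proof of Theorem~\ref{t1}}

The functions $\varphi_F$ and $\varphi_{\tF}$ are even, and nonzero near the origin. Hence $\varphi_G(t)\varphi_{\tG}(-t)=\varphi_G(-t)\varphi_{\tG}(t)$ near zero, and by analyticity everywhere. That is,
\begin{equation}\label{sym}
G*\tG^-=G^-*\tG .
\end{equation}
This reduction is due to Hunter et al.\ (2007). We show that \eqref{sym} forces $\tG=G$. Then $\tF=F$, because the zeros of $\varphi_G$ are isolated.

Suppose first that $G$ is nonresonant. The atoms of $G$ and $\tG$ generate a group isomorphic to some $\mathbb Z^r$. Under convolution, the finitely supported signed measures on this group form a Laurent polynomial ring. This ring has unique factorization, and its units are the monomials. The Newton polytope of an element is the convex hull in $\R^r$ of its support, and that of a product is the Minkowski sum of those of the factors. By nonresonance, the Newton polytope of $G$ is a simplex $\Sigma$ with affinely independent vertices $v_1,\dots,v_K$. Since $K\ge3$, $\Sigma$ has no center of symmetry.

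\textbf{Step 1.} Let $h_Q$ be the support function of a polytope $Q$, and let $\mathcal C_k=\{u:h_\Sigma(u)=u^\top v_k\}$. We claim that if $h_Q$ is linear on each $\mathcal C_k$, then $Q=\lambda\Sigma+v$ for some $\lambda\ge0$ and $v$.

Write $h_Q(u)=u^\top q_k$ on $\mathcal C_k$. By affine independence, $\mathcal C_j\cap\mathcal C_k$ spans $(v_j-v_k)^\perp$, so $q_j-q_k=\lambda_{jk}(v_j-v_k)$. Summing around triangles shows that all $\lambda_{jk}$ have a common value $\lambda$. Thus $h_Q-\lambda h_\Sigma$ is linear, and convexity of $h_Q$ gives $\lambda\ge0$. This proves the claim.

We also use the fact that two support functions whose sum is linear on a convex cone are both linear there.

\textbf{Step 2.} Let $Q$ be the Newton polytope of a common factor of $G$ and $G^-$. It is a Minkowski summand of both $\Sigma$ and $-\Sigma$. Step 1 gives $Q=\lambda\Sigma+v=-\lambda'\Sigma+v'$, and comparing diameters gives $\lambda=\lambda'$. As $\Sigma$ has no center of symmetry, $\lambda=0$. So $G$ and $G^-$ are coprime. By \eqref{sym}, $\tG=G*U$ for some $U$ in the ring, and substituting back gives $U=U^-$.

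\textbf{Step 3.} Now let $Q=-Q$ be the Newton polytope of $U$. The polytope $\Sigma+Q$ of $\tG$ has at most $K$ vertices. Their normal cones are full-dimensional and cover $\R^r$, and both $h_\Sigma$ and $h_Q$ are linear on each. Each of these cones therefore lies in some $\mathcal C_k$. The $K$ cones $\mathcal C_k$ have disjoint nonempty interiors, so the two families coincide. Step 1 and $Q=-Q$ give $Q=\{0\}$. Since $U$ has total mass one, $\tG=G$.

\textbf{Step 4.} Let $G$ be arbitrary, and suppose that \eqref{sym} holds with $\tG\ne G$. Consider the equations $r_j-\widetilde r_k=\pm(r_l-\widetilde r_m)$ that are satisfied at $(r,\widetilde r)=(\rho,\tr)$, and let $E$ be their solution space. For given $K$, only finitely many such spaces occur. Moving the atoms within $E$ while keeping the weights preserves \eqref{sym}, because all coincidences among its terms persist. A small move also preserves $\tG\ne G$. If the projection of $E$ to the $r$ coordinates were onto, a small move would make $G$ nonresonant, contradicting Steps 1--3. So $\rho$ lies in one of finitely many proper subspaces. \qed

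\section{Proof of Proposition~\ref{p1} and two lemmas}

Put $L_G(\theta,t)=\sum_kw_ke^{i\theta_k+i\rho_kt}$, so that $\varphi_G(t+u)=L_G(u\rho,t)$ for real $u$. Choose $B$ so large that the first term has more than twice the total modulus of the others when $\im t\ge B$, and likewise the last term when $\im t\le-B$. One $B$ serves all $\tG$ in a small compact neighborhood of $G$.

As $\theta$ ranges over the full torus and $\tG$ over this neighborhood, the functions $L_{\tG}(\theta,\cdot)$ form a compact family of nonzero entire functions. Compactness and Hurwitz's theorem give two facts, uniformly in $\tG$.

\begin{itemize}
\item[(Z1)] The zeros of $\varphi_{\tG}$ lie in $|\im t|<B$ and stay away from the origin. At most $M$ of them have real part in any unit interval.
\item[(Z2)] Fix $\delta>0$ and a horizontal strip of finite height. Every point of the strip is the center of a circle of radius at most $\delta$ on which $|\varphi_{\tG}|\ge1/M$.
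\end{itemize}

Zeros are counted with multiplicity. They are invariant under $\lambda\mapsto-\bar\lambda$, and none is purely imaginary.

\begin{proof}[Proof of Proposition~\ref{p1}]
The logarithm of the modulus of a nonzero trigonometric polynomial on a torus is integrable, so $J$ is finite. By invariance of Haar measure, $J(\im t)=\int\log|L_G(\theta,t)|\,d\theta$. This is subharmonic in $t$, so $J$ is convex.

For $s\ge B$, factor out the first term and expand the logarithm. The characters that appear are nontrivial on $\mathbb T_G$, because their frequencies are sums of the positive numbers $\rho_k-\rho_1$. Thus $J(s)=\log w_1-s\rho_1$. Similarly $J(s)=\log w_K-s\rho_K$ for $s\le-B$. The bounds follow.

For nonresonant $G$, let $\Psi(b)=\E\log|\sum_je^{b_j+i\theta_j}|$ and $R_k=|\sum_{j\ne k}e^{b_j+i\theta_j}|$. Jensen's formula gives $\Psi(b)=\E\max(b_k,\log R_k)$. If $K\ge3$, then $R_k$ has no atoms, so $\partial\Psi/\partial b_k=\PP(R_k<e^{b_k})$, which is continuous in $b$. The chain rule with $b_k=\log w_k-s\rho_k$ gives \eqref{weyl}. The partial derivatives sum to one because adding $v$ to every $b_j$ adds $v$ to $\Psi$.
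\end{proof}

\begin{lemma}\label{l1}
Fix $s\in\R$ and $\eta>0$. For every sufficiently large $W$ and every $u\in\R$, the number $N$ of zeros of $\varphi_G$ with $u<\re t\le u+W$ and $\im t>s$ satisfies
\[
\ol_s(G)-\rho_1-\eta\le2\pi N/W\le\ou_s(G)-\rho_1+\eta .
\]
If $G$ is nonresonant, the same bounds hold for the zeros of $\varphi_{\tG}$, for all $\tG$ in a neighborhood of $G$ that depends on $W$.
\end{lemma}

\begin{proof}
Take smooth compactly supported functions $\chi_1\ge0$ and $0\le\chi_2\le1$, with $\int\chi_1=1$. Define
\[
\Phi(\theta,\tG)=\sum_{\lambda:\,L_{\tG}(\theta,\lambda)=0}\chi_1(\re\lambda)\chi_2(\im\lambda).
\]
This is jointly continuous by Hurwitz's theorem, and unchanged when a constant is added to all $\theta_k$. The counting measure of the zeros is $(2\pi)^{-1}$ times the Laplacian of $\log|L_{\tG}(\theta,\cdot)|$. Hence
\[
\int_{\mathbb T_G}\Phi(\theta,G)\,d\theta=\frac1{2\pi}\int J\chi_2''=\frac1{2\pi}\int\chi_2\,dJ' .
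\]
By the Kronecker--Weyl theorem, $W^{-1}\int_0^W\Phi(\theta+v\rho,G)\,dv$ tends to this value uniformly in $\theta\in\mathbb T_G$. By (Z1),
\[
\int_u^{u+W}\Phi(v\tr,\tG)\,dv=\sum_{\varphi_{\tG}(\lambda)=0,\ u<\re\lambda\le u+W}\chi_2(\im\lambda)+O(1),
\]
uniformly in $u$, $W$ and $\tG$. Choose $\chi_2$ to approximate the indicator of $(s,\infty)$ on $[-B,B]$, once from above and once from below. Since $J'=-\rho_1$ beyond $B$, this gives both bounds for $G$, with $\eta/2$ in place of $\eta$.

If $G$ is nonresonant, the convergence is uniform over the full torus. For fixed $W$, the average $W^{-1}\int_0^W\Phi(\theta+v\tr,\tG)\,dv$ is uniformly continuous in $(\theta,\tG)$. This gives the last claim.
\end{proof}

\begin{lemma}\label{l2}
Suppose that $|\lambda_j-j\pi/\ell|\le R$ and $|\lambda_j|\ge1/R$ for $j\ge1$, and let $P(t)=\prod_j(1-t^2/\lambda_j^2)$. There is an integer $m$, depending only on $(\ell,R)$, such that
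\[
M^{-1}(1+|t|)^{-m}e^{\ell|\im t|}\le|P(t)|\le M(1+|t|)^me^{\ell|\im t|}.
\]
The upper bound holds everywhere, and the lower bound holds at distance at least $\delta>0$ from the zeros. The constant $M$ depends only on $(\ell,R,\delta)$.
\end{lemma}

\begin{proof}
Put $u_j=j\pi/\ell$, and compare $P$ with $\sin(\ell t)/(\ell t)=\prod_j(1-t^2/u_j^2)$. The ratio of the $j$th factors is
\[
\frac{u_j^2}{\lambda_j^2}\cdot\frac{\lambda_j-t}{u_j-t}\cdot\frac{\lambda_j+t}{u_j+t}.
\]
Let $|\im t|\ge2R$. The logarithm of the modulus of this ratio is $O(j^{-1}+|u_j-t|^{-1}+|u_j+t|^{-1})$. Its sum over $u_j\le4|t|$ is $O(\log(2+|t|))$. For $u_j>4|t|$ the logarithm is $O(|t|^2/j^3)$, and these terms sum to $O(1)$. Both bounds follow in this region.

For $|\im t|<2R$, put $t'=\re t+4iR$. Then
\[
|t\pm\lambda_j|^2\le|t'\pm\lambda_j|^2\le|t\pm\lambda_j|^2+25R^2 .
\]
So $|P(t)|\le|P(t')|$. At distance at least $\delta$ from the zeros, $\sum_j|t\pm\lambda_j|^{-2}\le M$, and so $|P(t')|\le M|P(t)|$.
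\end{proof}

We apply Lemma~\ref{l2} as follows. For each $j\ge1$, select $N$ points with real part in $((j-1)W,jW]$, all with $|\im t|\le B$ and bounded away from zero. List them together with their conjugates, window by window. The hypothesis then holds with $\ell=2\pi N/W$. We call $P$ the \emph{product built on} these points. It is even, real on $\R$, and has $P(0)=1$. Each selected point $\lambda$ contributes the zeros $\pm\lambda$ and $\pm\bar\lambda$. For $N=0$, set $P=1$ and $\ell=0$.

\section{Proof of Theorem~\ref{t2}}

\begin{lemma}\label{l3}
Let $\sigma\ge0$ and $c>\ou_\sigma(G)$. There are $\delta>0$ and a real $C^1$ function $g$ such that
\[
g=0\ \text{ on }(-\infty,\delta-c],\qquad|g(y)|+|g'(y)|\le Me^{(\sigma-\delta)y},
\]
and $\kappa=G*g$ is even and compactly supported, with $\int\kappa=1$. If $G$ is nonresonant, every $\tG$ near $G$ has such a filter $g$, with common $\delta$ and $M$ and a common bound on the support of $\kappa$.
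\end{lemma}

\begin{proof}
We argue for $\tG$, which is either $G$ or, in the nonresonant case, close to $G$. By left-continuity, choose $\delta$ so that $s=\sigma-3\delta$ satisfies $\ou_s(G)+4\delta<c$. Assume $|\tr_1-\rho_1|\le\delta$.

By Lemma~\ref{l1}, for large $W$ each window holds at most $N=\lfloor W\{\ou_s(G)-\rho_1+\delta\}/2\pi\rfloor$ zeros of $\varphi_{\tG}$ with $\im t>s$. In the $j$th window, select all of them and add copies of $jW$ to reach $N$ points. The product $P$ built on these points vanishes at every zero of $\varphi_{\tG}$ in $\im t>s$, to at least the same order. Put
\[
P_1(t)=P(t)\Big\{\frac{\sin(\delta t/r)}{\delta t/r}\Big\}^r,\qquad r=m+3 .
\]
Then $|P_1(t)|\le M(1+|t|)^{-3}e^{\ell_1|\im t|}$, where $\ell_1=\ell+\delta$ and $\ell_1+\tr_1<c-\delta$.

The quotient $P_1/\varphi_{\tG}$ is analytic in $\im t>s$, and
\[
|P_1(t)/\varphi_{\tG}(t)|\le M(1+|t|)^{-3}e^{(\ell_1+\tr_1)\im t},\qquad\im t\ge\sigma-\delta .
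\]
For $\im t\ge B$ this holds because the first term of $\varphi_{\tG}$ dominates. In the remaining strip it follows from (Z2) and the maximum principle. Define
\[
g(y)=\frac1{2\pi}\int_{\im t=v}\frac{P_1(t)}{\varphi_{\tG}(t)}e^{-ity}\,dt .
\]
This is real and does not depend on $v\ge\sigma-\delta$. It satisfies $|g(y)|+|g'(y)|\le Me^{v(y+\ell_1+\tr_1)}$. Taking $v=\sigma-\delta$ gives the growth bound, and letting $v\to\infty$ gives the support. Finally, $\tG*g$ is the inverse transform of $P_1$. It is therefore even, is supported in $[-\ell_1,\ell_1]$, and has integral $P_1(0)=1$.
\end{proof}

Call $\sigma$ \emph{admissible} if $\sigma=0$ or $0<\sigma<a$. Under Condition~\ref{c2}, for each admissible $\sigma$ there is $\delta_1>0$ with
\begin{equation}\label{decay}
|\varphi_F(t)|\le Me^{-\delta_1|\re t|},\qquad0\le\im t\le\sigma .
\end{equation}
For $\sigma>0$, take $\sigma'\in(\sigma,a)$. The function $\varphi_F$ is bounded and analytic on $0\le\im t\le\sigma'$. The two-constants theorem on the rectangles $[u-1,u+1]\times[0,\sigma']$ then gives \eqref{decay}.

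\begin{proof}[Proof of Theorem~\ref{t2}]
Choose an admissible $\sigma$ with $c>\ou_\sigma(\tG)$, and let $(g,\kappa)$ be the filter of $\tG$. Put $\tH=\tG*\tF$. Since $\tH=H$ on a left half-line, both laws integrate $e^{-\sigma y}$. So $g*H$ and $g*\tH=\kappa*\tF$ converge absolutely, and the latter is even. By the support of $g$,
\begin{equation}\label{agree}
g*H(y)=g*\tH(y)\qquad\text{for }y\le\delta .
\end{equation}

We claim that $g*H$ is even. If $\tG=G$, it equals $\kappa*F$. Under Condition~\ref{c2},
\[
g*H(y)=\frac1{2\pi}\int_{\im t=\sigma}\varphi_g(t)\varphi_G(t)\varphi_F(t)e^{-ity}\,dt .
\]
Here $\varphi_g\varphi_G$ is bounded on the line, so $g*H$ is real analytic by \eqref{decay}. It is even on $[-\delta,\delta]$ by \eqref{agree}, and hence on $\R$.

Both sides of \eqref{agree} are thus even, so they agree everywhere. Convolving with $\tG$ gives $\kappa*H=\kappa*\tH$. Since $\varphi_\kappa$ is a nonzero entire function, $H=\tH$.
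\end{proof}

\section{Proofs of Theorem~\ref{t3} and Corollary~\ref{cor}}

Under Condition~\ref{c3}, $f$ is comparable on $(-\infty,-y_0]$ to the log-convex function $\bar f(y)=\int e^{uy}|\mu|(du)$. It follows that $a$ is the smallest point of the support of $|\mu|$, and that
\begin{equation}\label{tails}
M_s^{-1}e^{-s|y|}\le f(y)\le Me^{-a|y|}\qquad\text{for every }s>a .
\end{equation}
Log-convexity also gives $\bar f(y+2)\le M\bar f(y)$ for $y\le-y_0-2$.

\begin{lemma}\label{l4}
Let $s>0$ and $c<\ol_s(G)$.

(a) There is a nonzero continuous even function $q$ with $\int q=0$, $|q(y)|\le e^{-s|y|}$, and $G*q=0$ on $(-\infty,c)$.

(b) Let $G$ be nonresonant and assume Condition~\ref{c3}. If $\epsilon=\|\tG-G\|$ is small, there is an even function $q$ with $\int q=0$,
\[
|q(y)|\le M\epsilon\{f(y)+e^{-s|y|}\},\qquad\text{and}\qquad\tG*(f+q)=G*f\ \text{ on }(-\infty,c).
\]
\end{lemma}

\begin{proof}
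In part (a), read $\tG=G$. All constants below are uniform in $\tG$.

\textbf{Step 1: invisible perturbations.} By right-continuity, choose $\delta>0$ with $\ol_{s+\delta}(G)>c+3\delta$. Assume $|\tr_1-\rho_1|\le\delta$. By Lemma~\ref{l1}, we can select in every window $N\ge0$ zeros of $\varphi_{\tG}$ with $\im t>s+\delta$, where
\[
\ell=2\pi N/W\ge\ol_{s+\delta}(G)-\rho_1-\delta .
\]
Then $\tr_1+\ell-\delta>c$. The product $P$ built on these points has no zeros in $|\im t|\le s+\delta$, and $\varphi_{\tG}/P$ is analytic in the upper half-plane.

For a smooth real function $p$ supported in a fixed bounded interval, define $Ap$ by $\varphi_{Ap}=\varphi_p/P$. The map $A$ is injective, commutes with reflection and preserves integrals. Moving the inversion contour to $\im t=\pm s$ and using Lemma~\ref{l2} gives
\begin{equation}\label{Abound}
|Ap(y)|\le M\|p\|_{C^{m+2}}\,e^{-s|y|}.
\end{equation}
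Moreover,
\begin{equation}\label{invisible}
p=0\text{ on }(-\infty,-\delta]\quad\Longrightarrow\quad\tG*Ap=0\text{ on }(-\infty,c).
\end{equation}
To see this, move the inversion contour for $\varphi_{\tG}\varphi_p/P$ up to $\im t=v\ge B+1$. The move is justified by using vertical sides at a fixed distance from the zeros, which exist by (Z1). On the new line,
\[
|\varphi_{\tG}(t)|\le e^{-\tr_1v},\qquad|\varphi_p(t)|\le M_p(1+|t|)^{-m-2}e^{\delta v},\qquad|P(t)|^{-1}\le M(1+|t|)^me^{-\ell v}.
\]
Hence $|\tG*Ap(y)|\le M_pe^{v(y-\tr_1-\ell+\delta)}$, which tends to zero as $v\to\infty$ if $y<c$.

For part (a), take $q=Ap$, where $p$ is small, nonzero, even and supported in $[-\delta,\delta]$, with $\int p=0$.

\textbf{Step 2: a solution that need not be even.} Let $\xi=(G-\tG)*f$. We solve $\tG*d=\xi$. Comparing the sums term by term gives $|\varphi_G(iu)/\varphi_{\tG}(iu)-1|\le M\epsilon e^u$ for $u\ge0$. For $y\le-y_0-2$, set
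\[
d(y)=\int e^{uy}\Big\{\frac{\varphi_G(iu)}{\varphi_{\tG}(iu)}-1\Big\}\mu(du).
\]
Then $|d^{(j)}(y)|\le M_j\epsilon\bar f(y+2)\le M_j\epsilon f(y)$ for each $j\ge0$. Also $\tG*d=\xi$ on a fixed left half-line. Rewrite this equation as
\[
\tw_1d(y)=\xi(y+\tr_1)-\sum_{k\ge2}\tw_k\,d(y+\tr_1-\tr_k).
\]
It extends $d$ smoothly from that half-line to $\R$, in steps of length $\tr_2-\tr_1$, or in one step if $K=1$. A bounded number of steps reaches any fixed point. So every derivative of $d$ is $O(\epsilon)$ on bounded intervals, and $|d|\le M\epsilon f$ on every fixed left half-line.

Let $y_1=|c-\rho_1|+1$. Take a fixed smooth $\zeta$ that equals one on $(-\infty,y_1]$ and zero on $[y_1+1,\infty)$, and put $d_1=\zeta d+(1-\zeta)d^-$. Then $|d_1|\le M\epsilon f$ on $\R$, and $\tG*d_1=\xi$ on $(-\infty,c)$. The function $d_0=d_1-d_1^-$ is smooth and odd. It is supported in $[-y_1-1,y_1+1]$, and each of its derivatives is $O(\epsilon)$.

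\textbf{Step 3: restoring symmetry.} Define $p_0$ by $\varphi_{p_0}=P\varphi_{d_0}$. By Lemma~\ref{l2} and the Paley--Wiener theorem, $p_0$ is smooth, odd and supported in a fixed interval, with $\|p_0\|_{C^{m+2}}\le M\epsilon$. By construction $Ap_0=d_0$.

Fix a smooth $\chi$ that vanishes on $(-\infty,-\delta]$ and satisfies $\chi+\chi^-=1$. Fix also a smooth even $\chi_0$ supported in $[-\delta,\delta]$, with $\int\chi_0=1$. Put $p=\chi p_0+b\chi_0$, where $b=O(\epsilon)$ is chosen so that $\int p=\int d_1$. Then $p-p^-=p_0$, and so $Ap-(Ap)^-=d_0$.

It follows that $q=d_1-Ap$ is even and has integral zero. It obeys the stated bound by \eqref{Abound}. By \eqref{invisible}, $\tG*q=\xi$ on $(-\infty,c)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
By right-continuity, choose $s>a$ with $c<\ol_s(G)$. Then $e^{-s|y|}\le Mf(y)$ by \eqref{tails}. For (a), add to $f$ a small multiple of the function in Lemma~\ref{l4}(a). For (b), take $\widetilde f=f+q$ with $q$ from Lemma~\ref{l4}(b). This is a symmetric probability density when $\epsilon$ is small.
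\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorems~\ref{t1}--\ref{t3}, it remains to show that $\ou_a(G)<c$ implies $\ou_a(\tG)<c$ near $G$. Choose a real $s<a$ and $\eta>0$ with $\ou_s(G)+2\eta<c$. For $\tG$ near $G$, the upper bound of Lemma~\ref{l1} holds on windows of length $W$, and hence on windows whose length is any multiple of $W$. Compare it with the lower bound of that lemma, applied to $\tG$ itself on long windows. This gives $\ol_s(\tG)-\tr_1\le\ou_s(G)-\rho_1+\eta$. So $\ou_a(\tG)\le\ol_s(\tG)<c$ when $|\tr_1-\rho_1|\le\eta$.
\end{proof}

\section{Proof of Theorem~\ref{t4}}

\begin{lemma}\label{l5}
Under the assumptions of Theorem~\ref{t4}(a), the following hold.

(a) Suppose that $G_n\in\mathcal G$ has at most $K$ atoms, $F_n$ is symmetric, and $D(G_n*F_n,H)\to0$. Then $G_n\to G$ and $F_n\to F$ weakly.

(b) For all $\tG\in\mathcal G$ with $K$ atoms and all symmetric $\tF$, we have $\|\tG-G\|\le M\,D(\tG*\tF,H)$.
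\end{lemma}

\begin{proof}
Write $H_n=G_n*F_n$ and $d_n=D(H_n,H)$.

(a) If all atoms lie in $[-R,R]$, then $F_n(y-R)\le H_n(y)\to H(y)$ for $y\le c_0$. By symmetry, $(F_n)$ is tight. Every subsequential limit $(\tG,\tF)$ has $\tG\in\mathcal G$ with at most $K$ atoms, and $\tG*\tF=H$ on $(-\infty,c_0)$. Theorem~\ref{t2}, with horizon $c_0$, extends this equality to $\R$. Theorem~\ref{t1}, or the result for $K\le2$ stated after it, gives $(\tG,\tF)=(G,F)$.

(b) If the claim fails, there is a sequence with $\epsilon_n=\|G_n-G\|>0$ and $d_n/\epsilon_n\to0$. As $\epsilon_n$ is bounded, $d_n\to0$, and so $\epsilon_n\to0$ by (a). Let $(g_n,\kappa_n)$ be the filter of $G_n$ from Lemma~\ref{l3}, with horizon $c_0$. For $|y|\le\delta$, integration by parts gives
\[
|g_n*(H-H_n)(y)|\le\int_{-\infty}^{c_0}|g_n'(y-z)|\,d_ne^{\sigma z}\,dz\le Md_n .
\]
We also have
\[
g_n*(H-H_n)=g_n*(G-G_n)*F+\kappa_n*(F-F_n),
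\]
and the last term is even. Hence the odd part of $V_n=\epsilon_n^{-1}g_n*(G-G_n)*F$ tends to zero on $[-\delta,\delta]$.

By the Arzel\`a--Ascoli theorem and the common bounds, along a subsequence $g_n\to g$ locally uniformly and in $L^1(e^{-\sigma y}dy)$. The function $\kappa=G*g$ is even and compactly supported, with integral one. Along a further subsequence,
\[
\frac{\varphi_G(t)-\varphi_{G_n}(t)}{\epsilon_n}\to\psi(t)=\sum_k(u_k+itw_kv_k)e^{i\rho_kt},
\]
where $(u,v)\ne0$ and $\sum_ku_k=0$. The left side is $O(1+|t|)$ on $\im t=\sigma$. By \eqref{decay} and dominated convergence,
\[
V_n(y)\to V(y)=\frac1{2\pi}\int_{\im t=\sigma}\varphi_g(t)\psi(t)\varphi_F(t)e^{-ity}\,dt .
\]
The function $V$ is real analytic and even near zero, so it is even. Therefore $G^-*G*V$ is even. After moving the contour to $\R$, this function is the inverse transform of $\varphi_\kappa(t)\varphi_F(t)\varphi_G(-t)\psi(t)$. The factor $\varphi_\kappa\varphi_F$ is even and nonzero near zero. Hence $\varphi_G(-t)\psi(t)=\varphi_G(t)\psi(-t)$ identically.

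By nonresonance, the differences $\rho_k-\rho_j$ with $j\ne k$ are distinct. Comparing coefficients yields
\[
w_ju_k=w_ku_j\quad\text{and}\quad v_j+v_k=0\qquad(j\ne k),\qquad\qquad\sum_kw_k^2v_k=0 .
\]
The first equations and $\sum_ku_k=0$ give $u=0$. For $K\ge3$ the second equations give $v=0$. For $K\le2$ we obtain $v=0$ by also using the last equation, with $w_1\ne w_2$ if $K=2$. This contradicts $(u,v)\ne0$.
\end{proof}

We use two published bounds. First, consider $n$ independent, identically distributed observations and a VC class of functions with envelope $Z$. The expected supremum of the centered sample means is at most $M(\E Z^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Second, if $T$ is continuous, independent of $C$, and $\PP(T\ge\nu)>0$, then $\sup_{t<\nu}|\widehat S(t)-S(t)|=O_P(n^{-1/2})$ (Bitouz\'e, Laurent and Massart, 1999). The latter applies here because $H$ has an analytic density $h$.

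\begin{proof}[Proof of Theorem~\ref{t4}(a)]
A suitable $\sigma$ exists by Proposition~\ref{p1} and left-continuity.

\textbf{Step 1: the slope.} A subgradient of the normalized Gehan loss at $\beta+v$ is the $U$-statistic $U_n(v)$ with kernel
\[
\Delta_i(x_i-x_j)\,I\{e_j(\beta)>e_i(\beta)-(x_i-x_j)^\top v\}.
\]
Let $U(v)$ be its mean. These kernels form a bounded VC class. Writing a $U$-statistic as an average of means over disjoint pairs gives $\sup_v\|U_n(v)-U(v)\|=O_P(n^{-1/2})$.

Given the covariates and censoring times, the probability of $\{\Delta_i=1,\ e_j(\beta)>e_i(\beta)\}$ is symmetric in $i$ and $j$. So $U(0)=0$. The indicator in the kernel is nondecreasing in $(x_i-x_j)^\top v$, so $v^\top\{U(v)-U(0)\}$ is the expectation of a nonnegative variable. Restrict this expectation to the event that $C_i=C_j=\nu$ and both residuals lie in a fixed interval. Choose the interval so that $h$ is bounded below on it and so far to the left that neither subject is censored. For small $v$, this gives
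\[
v^\top U(v)\ge M^{-1}\E\{(x_i-x_j)^\top v\}^2\ge M^{-1}\|v\|^2 .
\]
Thus, for large $A$, with probability close to one $v^\top U_n(v)>0$ on the whole sphere $\|v\|=An^{-1/2}$. By convexity every minimizer lies inside it, and $\|\widehat\beta-\beta\|=O_P(n^{-1/2})$.

\textbf{Step 2: the residual law.} Let $r=\operatorname{ess\,sup}_x|x^\top(\widehat\beta-\beta)|=O_P(n^{-1/2})$. Since $c_0<c$, with probability tending to one $r\le1$ and $|\mathcal I|\ge n/M$. Condition on $\widehat\beta$ and $\mathcal I$, and let $H^\circ$ be \eqref{Hhat} with $S$ in place of $\widehat S$.

Every nonzero term has $T_i\le\nu$, so its weight is at most $1/\PP(C=\nu)$. The mean $\bar H(y)$ of $H^\circ(y)$ lies between $H(y-r)$ and $H(y+r)$. By \eqref{decay}, $h(y)\le Me^{\sigma y}$, and so $D(\bar H,H)\le Mr$. For $z\le c_0$, the maximal inequality and the triangle inequality give
\[
\E\sup_{y\le z}|H^\circ(y)-\bar H(y)|\le M\min\big[\{H(z+1)/n\}^{1/2},\,H(z+1)\big]\le Mn^{-\gamma}H(z+1)^{1-\gamma}.
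\]
If $\sigma=0$, take $z=c_0$. If $\sigma>0$, choose $a'<a$ with $(1-\gamma)a'>\sigma$, and use $H(z)\le Me^{a'z}$. Multiply by $e^{-\sigma(z-1)}$ and sum over $z=c_0,c_0-1,\dots$. In both cases $D(H^\circ,\bar H)=O_P(n^{-\gamma})$.

Replacing $S$ by $\widehat S$ multiplies all terms uniformly by $1+O_P(n^{-1/2})$. Since $\sup_{y\le c_0}e^{-\sigma y}H^\circ(y)=O_P(1)$, we obtain $D(\widehat H,H)=O_P(n^{-\gamma})$.

\textbf{Step 3: the subgroups.} By Lemma~\ref{l5}(a), the models in $\mathcal G$ with fewer than $K$ atoms stay at a positive distance from $H$. On the other hand, $D_K\le D(\widehat H,H)=o_P(1/\log n)$. So $\PP(\widehat K=K)\to1$. On this event,
\[
D(\widehat G*\widehat F,H)\le2D(\widehat H,H)+1/n .
\]
Lemma~\ref{l5}(b) gives the rate for $\widehat G$. Lemma~\ref{l5}(a) and the continuity of $F$ give uniform consistency of $\widehat F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(b)]
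If $a=0$, apply Theorem~\ref{t3}(b). Otherwise $0<a<\infty$. Choose $s$ with $(1-\gamma)a<s<a$ and $c<\ol_s(G)$. Then choose $a'>a$ with $s/a'>1-\gamma$.

Put $\epsilon=n^{-\gamma}\log n$, and take $q$ from Lemma~\ref{l4}(b) with $\tG=G_n$. By \eqref{tails},
\[
|q(y)|\le M\epsilon e^{-s|y|}\le M\epsilon e^{(a'-s)|y|}f(y).
\]
So $|q|\le f/2$ on $[-Y,Y]$, where $Y=\{\log(1/\epsilon)-M\}/(a'-s)$. Furthermore,
\[
\int_{|y|>Y}|q|\le M\epsilon e^{-sY}\le M\epsilon^{a'/(a'-s)}=o(1/n),
\]
because $a'/(a'-s)>1/\gamma$.

Let $f_n$ be $f+qI_{[-Y,Y]}$ divided by its integral, which is $1+o(1/n)$. For large $n$, this is a symmetric density between $f/4$ and $4f$. Its $L^1$ distance from $f+q$ is $o(1/n)$. Hence $G_n*f_n$ and $G*f$ differ by $o(1/n)$ in $L^1(-\infty,c)$. One observation depends on the residual only through its minimum with $c$. The total variation distance is therefore $o(1/n)$ for one observation and $o(1)$ for the sample.
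\end{proof}

\end{document}
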